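# Fixing the Bias One State at a Time: A Short Proof of Minimax Optimality in Delegated Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spiess (2024, 2025) shows that a designer who delegates treatment-effect estimation to an investigator with unknown preferences can do no better, in the worst case, than to fix the bias of the estimator. In this note, I give a short, self-contained proof of that theorem. First, I show that keeping only those permitted estimators with the largest bias in one state never increases worst-case risk. Repeating this step for every state yields the theorem. Second, I give a short proof of the accompanying representation of fixed-bias estimators by leave-one-out and leave-two-out adjustments. This second proof covers both experimental designs together and removes the assumption that outcomes take finitely many values.

Keywords: delegation, minimax optimality, randomized experiments, unbiased estimation, sample splitting.

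## Introduction

Rules for empirical work should let researchers use what they know without letting them steer the answer. Spiess (2024, 2025) formalizes this goal as a game in which a designer chooses a set of permitted estimators and a better-informed investigator picks one of them. His main theorem says that, against worst-case investigator preferences, one optimal set consists of all estimators with a prescribed bias. A one-line calculation shows that such a set aligns the two players' choices. The work lies in showing that no other set does better.

The original proof, which is the only one I know, constructs a single sequence of investigators whose chosen biases converge to a common limit under every prior. Their targets must diverge at different rates in different states. The proof defines these rates recursively from moduli of continuity for the set of attainable biases, and verifies convergence by a contradiction along nested subsequences. It then treats two kinds of unbounded constraint sets separately and passes to the limit in the variance.[^1]

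First, in Section 2, I replace this construction by a comparison of two constraint sets. Take any closed set with finite worst-case risk, select one state, and keep only the estimators whose bias in that state is largest. I show that this cannot increase worst-case risk. The proof consists of one revealed-preference inequality and Fatou's lemma. After one such step for each state, all remaining estimators have the same bias. No rates have to be chosen, and unbounded sets need no separate treatment.

Second, in Section 3, I turn to Spiess's other theorem, which describes the estimators with a given bias. Its original proof uses separate inductions for the two designs with binary outcomes, followed by an induction on the number of outcome values. I derive it from one inclusion–exclusion identity. The argument allows arbitrary real outcomes, a case left open in Appendix B of Spiess (2024).

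The proof of the main theorem builds on Frankel (2014), who introduced aligned delegation and established its optimality by considering extreme preferences. The bias at which my procedure stops is the lexicographic maximum already used by Spiess. Passing to successive maximizing subsets is a standard way to find an extreme point, and the limit I take is the usual one from penalty methods (e.g. Luenberger, 1969). My contribution is to observe that each step separately preserves the designer's risk guarantee. Alonso, Gan, and Hu (2026) also improve a delegation set by a geometric operation. Under their different class of preferences, that operation is taking the convex hull.

The representation result relates to work on unbiased regression adjustments by Aronow and Middleton (2013), Wu and Gagnon-Bartsch (2018), and Abadie et al. (2025). My proof combines two familiar tools: the anchored decomposition of a multivariate function (see Kuo et al., 2010), and the expression of a zero-sum function on a connected graph through differences along edges. I prove what I need of both. The proofs are in the Appendix and use no result from Spiess or Frankel.

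[^1]: Theorem numbers and comparisons of proofs refer to the February 2024 manuscript. I have not compared its appendix with that of the 2025 journal version.

## 1 Setup

I work with the model of Spiess (2024). This section describes the experiment, the two players' objectives, and the delegation problem.

### 1.1 Experiment and Target

There are $n$ units with potential outcomes $\theta=(y_i(1),y_i(0))_{i=1}^n\in\Theta=\mathcal Y^{2n}$, where $\mathcal Y\subseteq\mathbb R$ is nonempty. I call $\theta$ the state. The estimand is
$$\tau_\theta=\frac1n\sum_{i=1}^n\big(y_i(1)-y_i(0)\big).$$

**Assumption 1** (Assignment). *The assignment $d\in\{0,1\}^n$ has the same distribution $\mathrm P$ in every state, given by one of two designs:*

1. *The $d_i$ are independent, with $\mathrm P(d_i=1)=p\in(0,1)$.*
2. *The vector $d$ is uniform over assignments with $n_1$ treated and $n_0=n-n_1$ control units, where $0<n_1<n$.*

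*The data are $z=(y,d)$ with $y_i=y_i(d_i)$.*

Write $\mathcal D$ for the support of $\mathrm P$ and $\mathcal Z=\mathcal Y^n\times\mathcal D$. An estimator is a function $\hat\tau\in\mathbb R^{\mathcal Z}$. I omit its values at impossible assignments, since they affect neither bias nor risk. Its bias in state $\theta$ is
$$b_\theta(\hat\tau)=\mathrm E_\theta[\hat\tau(z)]-\tau_\theta .$$

### 1.2 Preferences and Information

For the rest of this section and in Section 2, $\mathcal Y$ is finite. The investigator privately knows a prior $\pi$ from the set $\Delta^*(\Theta)$ of distributions with full support. The designer has a hyperprior $\eta$ on $\Delta^*(\Theta)$.

**Assumption 2** (Risks). *Given $\pi$, the designer's average risk is*
$$R_\pi(\hat\tau)=\sum_{\theta}\pi_\theta\,\mathrm E_\theta[(\hat\tau(z)-\tau_\theta)^2].$$
*The investigator has a type $a\in\mathbb R^\Theta$, unknown to the designer, and minimizes $\sum_\theta\pi_\theta\,\mathrm E_\theta[(\hat\tau(z)-\tau_\theta-a_\theta)^2]$ over the permitted estimators.*

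Since the targets $\tilde\tau_\theta=\tau_\theta+a_\theta$ are arbitrary, these types make up exactly Spiess's class $\mathcal R^*$. Expanding the square and dropping a constant, type $a$ minimizes
$$L_{a,\pi}(\hat\tau)=R_\pi(\hat\tau)-2\sum_\theta\pi_\theta\,a_\theta\,b_\theta(\hat\tau).\tag{1}$$
I call a minimizer of (1) over $\mathcal C\subseteq\mathbb R^{\mathcal Z}$ a *best response* in $\mathcal C$.

### 1.3 The Delegation Problem

The designer chooses a constraint $\mathcal C\subseteq\mathbb R^{\mathcal Z}$. The investigator then selects a best response $\hat\tau^I(a,\pi)\in\mathcal C$, and the designer's *worst-case risk* is
$$\sup_{a\in\mathbb R^\Theta}\mathrm E_\eta\big[R_\pi(\hat\tau^I(a,\pi))\big].\tag{2}$$
I require only that (2) be defined, in the sense that every type has a best response for $\eta$-almost every $\pi$ and the integrand is measurable. The set $\mathcal C$ need not be closed, bounded, or convex, and ties may be broken in any way.

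## 2 Designer's Solution

I now state the main theorem and the one lemma on which its proof rests.

### 2.1 Fixed Bias as an Optimal Constraint

For $\beta\in\mathbb R^\Theta$, let
$$\mathcal C^\beta=\{\hat\tau\in\mathbb R^{\mathcal Z}:\ b_\theta(\hat\tau)=\beta_\theta\text{ for all }\theta\},$$
and call $\beta$ *feasible* if this set is nonempty. The sum in (1) is constant on $\mathcal C^\beta$. Every type therefore minimizes $R_\pi$ there, and the designer's expected risk is
$$F(\beta)=\mathrm E_\eta\Big[\min_{\hat\tau\in\mathcal C^\beta}R_\pi(\hat\tau)\Big]\tag{3}$$
regardless of the type.

**Theorem 1** (Minimax optimality of fixed bias; Spiess, 2024, Theorem 1). *Let $\mathcal Y$ be finite and let Assumptions 1 and 2 hold. For every hyperprior $\eta$ on $\Delta^*(\Theta)$, the function $F$ has a minimizer $\beta^\eta$ among feasible biases, and every constraint has worst-case risk at least $F(\beta^\eta)$. Hence $\mathcal C^{\beta^\eta}$ minimizes (2) over all constraints.*

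### 2.2 Fixing the Bias in a Single State

For a lower bound on (2), it suffices to consider closed sets and to break ties in the designer's favor. For nonempty closed $\mathcal C$, define
$$\rho_{\mathcal C}(a,\pi)=\min\Big\{R_\pi(\hat\tau):\ \hat\tau\in\arg\min_{\mathcal C}L_{a,\pi}\Big\},
\qquad
W(\mathcal C)=\sup_{a\in\mathbb R^\Theta}\mathrm E_\eta[\rho_{\mathcal C}(a,\pi)].$$
The Appendix checks that these quantities are well defined.

**Lemma 1** (Fixing one bias is costless). *Let $\mathcal C$ be nonempty and closed with $W(\mathcal C)<\infty$. For every state $\theta$, the set $\mathcal C_\theta=\arg\max_{\mathcal C}b_\theta$ is nonempty and closed, and*
$$W(\mathcal C_\theta)\le W(\mathcal C).$$

To see the idea, start from any type and raise its target in state $\theta$ without bound. In the limit, the investigator first maximizes $b_\theta$ and then follows his original preferences among the maximizers. A designer who offers $\mathcal C$ is therefore already exposed to the behavior she would face by offering $\mathcal C_\theta$.

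It matters that only one target moves. If several targets grew proportionally, the investigator would in the limit maximize a weighted sum of biases, and the maximizers could depend on his prior. With one target, the prior contributes only the positive factor $\pi_\theta$, so the set of maximizers is the same for all priors.

Applying the lemma once for each state leads from $\mathcal C$ to a subset of some $\mathcal C^\beta$ without increasing $W$. No such subset has risk below $F(\beta)$, which gives the lower bound in Theorem 1.

## 3 Investigator's Solution

Having shown that the designer should fix the bias, I describe the choices that this leaves to the investigator. In this section, $\mathcal Y$ may be infinite. I write $z_{-i}$ and $z_{-ij}$ for the data without the indicated units.

**Theorem 2** (Fixed-bias estimators as sample splitting; for finite $\mathcal Y$, Spiess, 2024, Theorem 2). *Let Assumption 1 hold, and fix an estimator $\hat\tau^D$. An estimator $\hat\tau$ has the same bias as $\hat\tau^D$ in every state if and only if there are real-valued functions $\phi_i$ (in the first design) or $\phi_{ij}$ (in the second) such that, for all $z\in\mathcal Z$,*
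$$\hat\tau(z)=\hat\tau^D(z)-\frac1n\sum_{i=1}^n\frac{d_i-p}{p(1-p)}\,\phi_i(z_{-i})$$
*or, respectively,*
$$\hat\tau(z)=\hat\tau^D(z)-\frac1{n_1n_0}\sum_{i<j}(d_i-d_j)\,\phi_{ij}(z_{-ij}).$$

The difference between two estimators with equal bias has mean zero in every state. The next lemma splits this difference according to which outcomes are used.

**Lemma 2** (Decomposition of mean-zero statistics). *Suppose that $\delta:\mathcal Z\to\mathbb R$ satisfies $\mathrm E_\theta[\delta(z)]=0$ for all $\theta$. Then*
$$\delta(y,d)=\sum_{S\subseteq\{1,\dots,n\}}\delta_S(y_S,d)$$
*for functions $\delta_S$ such that*
$$\sum_{d\in\mathcal D:\ d_S=e}\mathrm P(d)\,\delta_S(v_S,d)=0\qquad\text{for all }v\in\mathcal Y^n,\ e\in\{0,1\}^S.\tag{4}$$

The part that uses the outcomes in $S$ thus averages to zero through the randomization of the units outside $S$ alone. It can consequently be assembled from changes in the treatment of those units, one at a time in the first design and two at a time in the second. These changes give the adjustments in Theorem 2.

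## Conclusion

The minimax optimality of fixed bias follows from a monotonicity property of constraint sets: the bias in any one state can be fixed at no cost in worst-case risk. This property makes it unnecessary to construct one sequence of investigators that is extreme in all states at once. The sample-splitting form of the resulting estimators follows from inclusion–exclusion and holds for arbitrary real outcomes. The minimax theorem, here as in the original, assumes finitely many states and priors with full support.

## Appendix

*Existence and measurability of $\rho_{\mathcal C}$.* Both $R_\pi$ and $L_{a,\pi}$ are quadratic polynomials on the finite-dimensional space $\mathbb R^{\mathcal Z}$, with coefficients continuous in $\pi$. Their quadratic part is $\sum_z\mathrm P_\pi(z)\hat\tau(z)^2$, where $\mathrm P_\pi(z)=\sum_\theta\pi_\theta\mathrm P_\theta(z)$. These weights are positive, since $\pi$ has full support and every $z\in\mathcal Z$ can occur in some state. Both functions therefore have compact sublevel sets. In a nonempty closed $\mathcal C$, the best responses thus form a nonempty compact set, on which $R_\pi$ attains its minimum.

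Next, suppose that $\pi^k\to\pi$ in $\Delta^*(\Theta)$, and that type $a$ has best responses $\hat\tau_k$ at $\pi^k$ with $R_{\pi^k}(\hat\tau_k)\le c$. The weights $\mathrm P_{\pi^k}(z)$ stay bounded away from zero, so the $\hat\tau_k$ are bounded. By continuity, any limit point is a best response at $\pi$ with $R_\pi\le c$. Hence $\rho_{\mathcal C}(a,\cdot)$ has closed sublevel sets in $\Delta^*(\Theta)$ and is Borel measurable. This also covers the integrand in (3), which is $\rho_{\mathcal C^\beta}(0,\pi)$. □

*Proof of Lemma 1.* Fix a type $a$. For $k\in\mathbb N$, let $a^k$ be obtained from $a$ by adding $k$ to the coordinate $a_\theta$, and set
$$\ell(\pi)=\liminf_{k\to\infty}\rho_{\mathcal C}(a^k,\pi).$$
Risks are nonnegative, so Fatou's lemma gives $\mathrm E_\eta[\ell(\pi)]\le W(\mathcal C)<\infty$. In particular, $\ell(\pi)<\infty$ for $\eta$-almost every $\pi$.

Fix such a $\pi$, and let $\hat\tau_k\in\mathcal C$ be a best response of type $a^k$ that attains $\rho_{\mathcal C}(a^k,\pi)$. Since $R_\pi$ has compact sublevel sets and $\mathcal C$ is closed, there is a subsequence along which $\hat\tau_k\to\hat\tau_\infty\in\mathcal C$ with $R_\pi(\hat\tau_\infty)=\ell(\pi)$. By (1), the optimality of $\hat\tau_k$ says that
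$$L_{a,\pi}(\hat\tau_k)+2k\pi_\theta\big(b_\theta(\hat\tau)-b_\theta(\hat\tau_k)\big)\le L_{a,\pi}(\hat\tau)\qquad\text{for all }\hat\tau\in\mathcal C.\tag{5}$$
I use this inequality twice, taking limits along the subsequence.

1. Dividing (5) by $2k\pi_\theta>0$ and passing to the limit gives $b_\theta(\hat\tau)\le b_\theta(\hat\tau_\infty)$ for all $\hat\tau\in\mathcal C$. Thus $\hat\tau_\infty\in\mathcal C_\theta$. In particular, $\mathcal C_\theta$ is nonempty, and it is closed because $b_\theta$ is continuous.
2. For $\hat\tau\in\mathcal C_\theta$, the second term in (5) is nonnegative. Dropping it and passing to the limit gives $L_{a,\pi}(\hat\tau_\infty)\le L_{a,\pi}(\hat\tau)$.

So $\hat\tau_\infty$ is a best response of type $a$ in $\mathcal C_\theta$, and $\rho_{\mathcal C_\theta}(a,\pi)\le R_\pi(\hat\tau_\infty)=\ell(\pi)$. Integrating yields $\mathrm E_\eta[\rho_{\mathcal C_\theta}(a,\pi)]\le W(\mathcal C)$. Taking the supremum over $a$ completes the proof. □

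*Proof of Theorem 1.* I first find the best fixed bias and then compare it with an arbitrary constraint.

**Existence of $\beta^\eta$.** The feasible biases form an affine subspace of $\mathbb R^\Theta$. On this subspace $F$ is finite, because $F(\beta)\le\max_\theta\mathrm E_\theta[(\hat\tau(z)-\tau_\theta)^2]$ for any $\hat\tau\in\mathcal C^\beta$. It is convex, because the bias is affine in the estimator and each $R_\pi$ is convex. It is therefore continuous. Mean-squared error is at least squared bias, so
$$F(\beta)\ge\sum_\theta\mathrm E_\eta[\pi_\theta]\,\beta_\theta^2,$$
where all weights are positive. Hence $F$ attains its minimum at some $\beta^\eta$.

**Lower bound.** Take any constraint $\mathcal C$ and any selection of best responses. By continuity of (1), a best response in $\mathcal C$ is also a best response in the closure $\overline{\mathcal C}$. The worst-case risk (2) is therefore at least $W(\overline{\mathcal C})$. If this is infinite, there is nothing to prove.

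Otherwise, start from $\overline{\mathcal C}$ and apply Lemma 1 successively, once for each of the finitely many states. This produces a decreasing sequence of nonempty closed sets along which $W$ does not increase. On the last set $\mathcal C'$, every $b_\theta$ is constant, so $\mathcal C'\subseteq\mathcal C^\beta$ for some feasible $\beta$. Consequently,
$$W(\overline{\mathcal C})\ \ge\ W(\mathcal C')\ \ge\ \mathrm E_\eta\Big[\min_{\hat\tau\in\mathcal C^\beta}R_\pi(\hat\tau)\Big]\ =\ F(\beta)\ \ge\ F(\beta^\eta).$$
By (3), the constraint $\mathcal C^{\beta^\eta}$ attains this bound. □

*Proof of Lemma 2.* Fix $o\in\mathcal Y$. For $v\in\mathcal Y^n$, let $v^T$ agree with $v$ on $T$ and equal $o$ elsewhere. Define
$$\delta_S(v_S,d)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\delta(v^T,d).$$
These functions add up to $\delta$, because $\sum_{S\supseteq T}(-1)^{|S\setminus T|}$ is one for $T=\{1,\dots,n\}$ and zero otherwise.

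To prove (4), fix $S$, $v$, and $e$. For $T\subseteq S$, let $\theta^T$ be the state with $y_i(e_i)=v_i$ for $i\in T$ and with all other potential outcomes equal to $o$. In this state, assignment $d$ produces the outcome vector $v^{T\cap M(d)}$, where $M(d)=\{i\in S:d_i=e_i\}$. Hence
$$0=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathrm E_{\theta^T}[\delta(z)]
=\sum_{d\in\mathcal D}\mathrm P(d)\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\delta\big(v^{T\cap M(d)},d\big).$$
If $d_S=e$, the inner sum is $\delta_S(v_S,d)$. Otherwise there is some $i\in S\setminus M(d)$, and the terms for $T\not\ni i$ and $T\cup\{i\}$ cancel in pairs. This leaves (4). □

*Proof of Theorem 2.* Let $J$ range over single units in the first design, with $w_{\{i\}}(d)=d_i-p$, and over pairs in the second, with $w_{\{i,j\}}(d)=d_i-d_j$ for $i<j$. Let $\mathcal A$ be the linear space of functions on $\mathcal Z$ of the form $\sum_Jw_J(d)\,\phi_J(z_{-J})$. Absorbing constants into the $\phi_J$, I have to show that $\delta=\hat\tau^D-\hat\tau$ has mean zero in every state if and only if $\delta\in\mathcal A$.

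**Sufficiency.** In a fixed state, $z_{-J}$ is a function of $d_{-J}$. Moreover, $\mathrm E[w_J(d)\mid d_{-J}]=0$, by independence in the first design and by symmetry between $i$ and $j$ in the second. So every element of $\mathcal A$ has mean zero.

**Necessity.** For $u,u'\in\mathcal D$, define
$$g_{u,u'}(d)=\frac{\mathbb 1\{d=u\}}{\mathrm P(u)}-\frac{\mathbb 1\{d=u'\}}{\mathrm P(u')}.$$
Call $u$ and $u'$ *neighbors* if they differ exactly on one of the sets $J$. In that case they are the only assignments in $\mathcal D$ that agree with $u$ outside $J$, and evaluating at both shows that
$$g_{u,u'}(d)\ \text{ is a constant multiple of }\ w_J(d)\,\mathbb 1\{d_{-J}=u_{-J}\}.\tag{6}$$

Now let $\delta$ have mean zero in every state, and decompose it as in Lemma 2. Fix $S$, a nonempty cell $\mathcal D_e=\{d\in\mathcal D:d_S=e\}$, and some $r\in\mathcal D_e$. By (4), for all $(y,d)\in\mathcal Z$,
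$$\mathbb 1\{d_S=e\}\,\delta_S(y_S,d)=\sum_{u\in\mathcal D_e}\mathrm P(u)\,\delta_S(y_S,u)\,g_{u,r}(d).\tag{7}$$
Each $u\in\mathcal D_e$ is joined to $r$ by a path of neighbors that changes only units outside $S$. In the first design, switch the units on which $u$ and $r$ disagree one at a time. In the second, switch them in pairs of one treated and one control unit.

Telescoping along this path writes $g_{u,r}$ as a sum of terms of the form (6) with $J\cap S=\emptyset$. For each such $J$, the factor $\delta_S(y_S,u)\,\mathbb 1\{d_{-J}=t\}$ is a function of $z_{-J}$, whatever the fixed vector $t$. Hence the function in (7) belongs to $\mathcal A$. Summing over $e$ and $S$ gives $\delta\in\mathcal A$. □
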